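\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\sig}{{\sigma}}
\newcommand{\al}{{\alpha}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\Id}{{\mathrm{Id}}}

\begin{document}
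\title[Variance regularization]{On variance regularization and martingale approximation for slowly mixing triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \cite{Haf} the functional CLT for mixing arrays is derived from ``regular blocks'', which have standard deviations of prescribed orders $a_j$ and along which the variance is additive up to constants. They are constructed there when $\sum_j\rho(a_j)<\infty$. We ask which mixing rates they really need. Consider $L^2$-bounded arrays with diverging variance and $\rho(n)\leq r(n)\downarrow0$, and nondecreasing sizes $a_j$ with $a_{j+1}=O(a_j)$. We show that regular blocks exist if $\int_{a_j}^{A_j}r(t)\,dt/t$ is bounded, where $A_j^2=a_1^2+\dots+a_j^2$. The condition is necessary, for the class of all such arrays, when $r(t)=O(r(t^2))$, and also for each of the examples of $(a_j)$ in \cite{Haf}. When $\sum_nr(2^n)<\infty$ we construct, for every $\ve>0$, a martingale which depends linearly and locally on the summands and approximates the sum over every interval with relative $L^2$-error $\ve$, up to an additive constant. A single martingale for all $\ve$ is available throughout the class if and only if $\sum_nr(n)/\sqrt n<\infty$. We also find the exact $\al$-mixing rate for regular blocks of $L^q$-bounded arrays, $q>2$.
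\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Consider a triangular array $\{\xi_{j,n}:1\leq j\leq n\}$ of centered random variables, with row sums $S_n$ and $\sig_n^2=\var(S_n)\to\infty$. Without stationarity, the variance may accumulate very unevenly along a row, and long stretches may cancel almost completely. The CLT of Utev \cite{Utev} for $\rho$-mixing arrays, and its functional form due to Merlev\`ede, Peligrad and Utev \cite{MPU}, limit such cancellation by assuming that
\begin{equation}\label{Var}
\sum_{j=1}^n\var(\xi_{j,n})=O(\sig_n^2).
\end{equation}
Their other assumptions are the Lindeberg condition and Ibragimov's mixing rate \cite{Ibr},
\begin{equation}\label{Ibr}
\sum_k\rho(2^k)<\infty.
\end{equation}

Hafouta \cite{Haf} proposed to produce \eqref{Var} by grouping the summands (see also \cite{Haf2}). Given a sequence $(a_j)$, he cuts each row into \emph{regular blocks}. Their sums $X_{j,n}$ satisfy $\|X_{j,n}\|_{L^2}\asymp a_j$ and
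$$
\var\Big(\sum_{j=s}^tX_{j,n}\Big)\asymp\sum_{j=s}^t\var(X_{j,n})
$$
uniformly in $s,t$ and $n$. His construction applies to subexponential sequences with $\sum_j\rho(a_j)<\infty$. This requirement always implies \eqref{Ibr}, and for $a_j=j^q$ it forces $\rho(n)=o(n^{-1/q})$.

Our first question is the following: for which mixing rates and which sizes $a_j$ do regular blocks exist? It does not seem to have been studied. Here is the simplest form of the answer.

\begin{theorem}\label{Intro1}
Let $r:[1,\infty)\to[0,1]$ be nonincreasing, with $r(t)\to0$ and $r(t)=O(r(t^2))$. Let $(a_j)$ be nondecreasing, with $a_1\geq1$ and $a_{j+1}=O(a_j)$, and put $A_j=(a_1^2+\dots+a_j^2)^{1/2}$. The following are equivalent.
\vskip0.1cm
(i) Every centered array with $\|\xi_{j,n}\|_{L^2}\leq1$, $\sig_n\to\infty$ and $\rho(k)\leq r(k)$ has regular blocks of sizes $(a_j)$.
\vskip0.1cm
(ii) $\displaystyle\sup_j\int_{a_j}^{A_j}\frac{r(t)}{t}\,dt<\infty$.
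\end{theorem}

Thus \eqref{Ibr} is the rate for blocks of \emph{constant} size, and growing blocks exist far beyond it. For $a_j=j^q$ the exact rate is $1/\ln n$, whatever $q>0$ is. For $a_j=e^{j/\ln j}$, the sequence in \cite[Theorem 1.1]{Haf}, it is $1/\ln\ln\ln n$. For $\al$-mixing arrays there is no such trade-off: the exact rate is the same for all $(a_j)$ as above (Theorem \ref{Alpha}).

The variance of a martingale is exactly additive, and our second question is whether there is a martingale behind the regular blocks. Write $S_n(I)=\sum_{j\in I}\xi_{j,n}$.

\begin{theorem}\label{Intro2}
Let the array be centered, with $\|\xi_{j,n}\|_{L^2}\leq1$, and assume \eqref{Ibr}. For every $\ve>0$ there are martingale differences $d_{k,n}$, with respect to the natural filtrations of the rows, and a constant $C$ such that
\begin{equation}\label{Approx}
\Big\|S_n(I)-\sum_{k\in I}d_{k,n}\Big\|_{L^2}\leq\ve\|S_n(I)\|_{L^2}+C\qquad\text{for all $n$ and all intervals }I\subset\{1,\dots,n\}.
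\end{equation}
\end{theorem}

The closest earlier result is the nonstationary martingale approximation in \cite[Section 5.2]{MPU}. Its error is small compared with $(\sum_j\var(\xi_{j,n}))^{1/2}$, which is one of the places where \eqref{Var} is needed. The error in \eqref{Approx} is small compared with the actual standard deviation, on every interval, however much cancellation there is. On the other hand, \cite{MPU} bounds the maximum of the remainders inside the norm, and we make no such claim.

Unlike the blocks, our martingale depends linearly on the summands. It therefore regularizes all additive functionals of an array at once, and it gives a matrix-valued substitute for the variance clock of a vector-valued array, with constants free of the dimension (Corollary \ref{Clock}).

The rate \eqref{Ibr} in Theorem \ref{Intro2} cannot be weakened. The dependence of the martingale on $\ve$ cannot be removed either, and here the nonstationary theory departs from the stationary one. For a stationary sequence satisfying \eqref{Ibr} and $\lim\sig_n^2/n>0$, the martingale of Maxwell and Woodroofe \cite{MW} (see also \cite{PU}) satisfies \eqref{Approx} for all $\ve$, with $C=C_\ve$. Without stationarity, the exact rate for this property turns out to be $\sum_k\rho(k)/\sqrt k<\infty$ (Theorem \ref{Thresholds}).

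\subsection{Outline of the proof: regressing out the distant future}
Cut a row into intervals of length $m$. Let $\mathsf P_j$ be the space of centered square integrable functions of the first $j$ intervals, and let $\mathsf F_j$ be the corresponding space for the remaining ones. Gordin's method \cite{Gordin} projects $S_n$ onto the spaces $\mathsf P_j\ominus\mathsf P_{j-1}$. These are orthogonal, but each projection involves all the later summands, and under slow mixing it can be large. We project instead onto
$$
(\mathsf P_j+\mathsf F_{j+1})\ominus(\mathsf P_{j-1}+\mathsf F_{j+1}).
$$
This projection involves only the intervals $j$ and $j+1$. The spaces are no longer orthogonal, but we show that replacing $m$ by $2m$ causes a \emph{relative} error $O(\rho(m))$. For $m\geq n$ there is just one space, so the total error is $O(\sum_k\rho(2^km))$. This gives Theorem \ref{Intro2}. We then apply the same estimate to the linear span of the block sums. Near the $j$-th block only the scales between $a_j$ and $A_j$ matter, which explains the integral in Theorem \ref{Intro1}.

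Comparing variances across dyadic scales is classical for $\rho$-mixing sequences; see \cite{IR,Utev,BU} and \cite[Ch.~8]{Br}. Our one-step estimate is a coordinate-free version of the Szeg\H o--Levinson recursion, used in the spirit of Baxter's theorem \cite{Bax}. The projections above are dual to the conditionings which appear in band extension \cite{DG} and in Vecchia's approximation \cite{Vec}.

\section{Preliminaries and main results}
All arrays are centered, and $\|\cdot\|$ denotes the $L^2$-norm. Intervals are intervals of integers. Let $\cA_{j,n}$ be a $\sig$-algebra for which $\xi_{j,n}$ is measurable. Except in Theorem \ref{Mart}, it is the one generated by $\xi_{j,n}$. Put $\cF_{a,n}=\bigvee_{j\leq a}\cA_{j,n}$ and $\cG_{a,n}=\bigvee_{j\geq a}\cA_{j,n}$. The mixing coefficients are
\begin{align*}
\rho(k)&=\sup_{n,a}\,\sup\{|\mathrm{Corr}(Y,Z)|:\,Y\in L^2(\cF_{a,n}),\,Z\in L^2(\cG_{a+k,n})\},\\
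\al(k)&=\sup_{n,a}\,\sup\{|\bbP(E\cap E')-\bbP(E)\bbP(E')|:\,E\in\cF_{a,n},\,E'\in\cG_{a+k,n}\}.
\end{align*}
A sequence $(\xi_j)$ is regarded as the array $\xi_{j,n}=\xi_j$.

A \emph{rate} is a nonincreasing function $r:[1,\infty)\to[0,1]$ which tends to $0$. We denote by $\cR(r)$ the class of real-valued arrays with
$$
\sup_{j,n}\|\xi_{j,n}\|\leq1,\qquad\sig_n\to\infty,\qquad\rho(k)\leq r(k)\text{ for all }k\geq1.
$$
A sequence $(a_j)$ is \emph{admissible} if $1\leq a_j\leq a_{j+1}\leq Ba_j$ for some constant $B$ and all $j$. As before, $A_j^2=a_1^2+\dots+a_j^2$. The next notion is that of \cite[Definition 2.4]{Haf}.

\begin{definition}[Regular blocks]
An array has \emph{regular blocks of sizes $(a_j)$} if there are $C_1,C_2>0$ with the following property. For all large $n$, the set $\{1,\dots,n\}$ splits into consecutive intervals $I_{1,n},\dots,I_{u_n,n}$ whose sums $X_{j,n}=S_n(I_{j,n})$ satisfy
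\begin{equation}\label{Reg1}
C_1a_j\leq\|X_{j,n}\|\leq\max\{\|S_n(J)\|:\,J\text{ is an initial segment of }I_{j,n}\}\leq C_2a_j
\end{equation}
and, for $1\leq s\leq t\leq u_n$,
\begin{equation}\label{Reg2}
C_1\sum_{j=s}^t\var(X_{j,n})\leq\var\Big(\sum_{j=s}^tX_{j,n}\Big)\leq C_2\sum_{j=s}^t\var(X_{j,n}).
\end{equation}
\end{definition}

\subsection{$\rho$-mixing arrays: existence of regular blocks}
Theorem \ref{Intro1} is a special case of the following result.

\begin{theorem}\label{Rho}
Let $r$ be a rate and let $(a_j)$ be admissible.
\vskip0.1cm
(i) If
\begin{equation}\label{Suff}
\sup_j\int_{a_j}^{A_j}\frac{r(t)}t\,dt<\infty,
\end{equation}
then every array in $\cR(r)$ has regular blocks of sizes $(a_j)$, with $C_1,C_2$ depending only on $r$ and $(a_j)$.
\vskip0.1cm
(ii) There is a Gaussian sequence in $\cR(r)$, not depending on $(a_j)$, which has regular blocks of sizes $(a_j)$ only if
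\begin{equation}\label{Nec}
\sup_j\int_{a_j}^{A_j}\frac{r(t^2)}t\,dt<\infty.
\end{equation}
\end{theorem}

If both $r$ and $(a_j)$ are irregular, \eqref{Nec} may hold while \eqref{Suff} fails, and we do not decide such cases. This does not occur for the sequences in \cite[Example 2.2]{Haf}. Let $\ln_d$ be the $d$-fold iterated logarithm.

\begin{corollary}\label{Table}
Let $r$ be any rate, and let $(a_j)$ be an admissible sequence given for large $j$ by an entry in the left column below. All arrays in $\cR(r)$ have regular blocks of sizes $(a_j)$ if and only if $r$ satisfies the condition on the right.
$$
\begin{array}{ll}
a_j=1&\qquad\sum_kr(2^k)<\infty\\[2pt]
a_j=j^q,\ q>0&\qquad r(t)=O(1/\ln t)\\[2pt]
a_j=e^{(\ln j)^s},\ s>1&\qquad r(t)=O((\ln t)^{-1/s})\\[2pt]
a_j=e^{cj^\beta},\ c>0,\ 0<\beta<1&\qquad r(t)=O(1/\ln\ln t)\\[2pt]
a_j=e^{j/\ln_dj},\ d\geq1&\qquad r(t)=O(1/\ln_{d+2}t)\\[2pt]
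a_j=e^{cj},\ c>0&\qquad\text{no condition.}
\end{array}
$$
\end{corollary}

\subsection{$\rho$-mixing arrays: local martingale approximation}
Given martingale differences $d_{k,n}$ with respect to $(\cF_{k,n})_k$, we write $M_n(I)=\sum_{k\in I}d_{k,n}$. The next theorem is a quantitative form of Theorem \ref{Intro2}. It makes no assumption on $\sig_n$ or on the mixing rate.

\begin{theorem}\label{Mart}
Let $m,n\geq1$ and set
$$
\theta_n(m)=\sum_{k\geq0:\,2^km<n}\rho(2^km).
$$
There are linear contractions $\Lambda_{1,n},\dots,\Lambda_{n,n}$ of the space of centered variables in $L^2(\cF_{n,n})$, determined by $m$, $\bbP$ and the $\sig$-algebras $\cA_{j,n}$, with the following property. For every choice of centered $\xi_{j,n}\in L^2(\cA_{j,n})$, the variables
$$
d_{k,n}=\Lambda_{k,n}\Big(\sum_{j:\,|j-k|<2m}\xi_{j,n}\Big)
$$
are martingale differences, and for every interval $I\subset\{1,\dots,n\}$,
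$$
\|S_n(I)-M_n(I)\|\leq16\,\theta_n(m)\|S_n(I)\|+8m\max_j\|\xi_{j,n}\|.
$$
\end{theorem}

Different coordinates of a vector-valued array may accumulate their variance in different parts of a row, so they need not have common regular blocks. Linearity gives the following substitute.

\begin{corollary}\label{Clock}
Let $\{\xi_{j,n}\}$ be an $\bbR^d$-valued array which satisfies \eqref{Ibr} and $\cov(\xi_{j,n})\leq\Id$. For every $\ve>0$ there are positive semidefinite matrices $\Sigma_{k,n}$ such that, for all $n$ and all intervals $I$,
$$
(1-\ve)\cov(S_n(I))-C\,\Id\leq\sum_{k\in I}\Sigma_{k,n}\leq(1+\ve)\cov(S_n(I))+C\,\Id
$$
in the sense of quadratic forms. The constant $C$ depends only on $\ve$ and $\rho(\cdot)$.
\end{corollary}

We can also say exactly when \eqref{Approx} is available, for both orders of the quantifiers.

\begin{theorem}\label{Thresholds}
Let $r$ be a rate, and consider martingales with respect to the natural filtrations.
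\vskip0.1cm
(i) If $\sum_kr(k)/k<\infty$, then for every array in $\cR(r)$ and every $\ve>0$ there are martingale differences satisfying \eqref{Approx}. Otherwise, there is a Gaussian sequence in $\cR(r)$ for which this fails for every $\ve<1$.
\vskip0.1cm
(ii) If $\sum_kr(k)/\sqrt k<\infty$, then for every array in $\cR(r)$ there are martingale differences satisfying \eqref{Approx} with $\ve=0$. Otherwise, there is a Gaussian sequence in $\cR(r)$ for which no single array of martingale differences satisfies \eqref{Approx} for all $\ve>0$, even with $C$ depending on $\ve$.
\end{theorem}

The positive half of (ii) is Gordin's argument. The negative half shows that once this argument stops applying, even an error which is uniformly $o(\|S_n(I)\|)$ as $\|S_n(I)\|\to\infty$, and bounded otherwise, is out of reach.

\subsection{$\al$-mixing arrays}
\begin{theorem}\label{Alpha}
Let $2<q\leq\infty$, let $r$ be a rate and let $(a_j)$ be admissible. Every array with $\|\xi_{j,n}\|_{L^q}\leq1$, $\sig_n\to\infty$ and $\al(k)\leq r(k)$ has regular blocks of sizes $(a_j)$ if and only if
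\begin{equation}\label{AlCond}
\sum_kk\,r(k)^{1-2/q}<\infty.
\end{equation}
\end{theorem}

\begin{remark}
Blocks of constant size are obtained in \cite[Theorem 2.10 and Remark 2.11]{Haf} under $\sum_k\al(k)^{1/2-1/q}<\infty$. Condition \eqref{AlCond} is only slightly weaker. The main point of Theorem \ref{Alpha} is that nothing more can be gained, even with exponentially growing blocks.
\end{remark}

\section{Local differences}\label{Hilbert}
In this section $H$ is a real Hilbert space and $\Pi_U$ is the orthogonal projection onto a closed subspace $U$. Let $c(U,V)$ be the supremum of $\langle u,v\rangle$ over $u\in U$ and $v\in V$ of norm at most $1$. If $c(U,V)\leq\kappa<1$, then for $u\in U$ and $v\in V$,
\begin{equation}\label{Angle}
(1-\kappa)(\|u\|^2+\|v\|^2)\leq\|u+v\|^2\leq(1+\kappa)(\|u\|^2+\|v\|^2),\qquad\|u+v\|^2\geq(1-\kappa^2)\|u\|^2.
\end{equation}
In particular, $U+V$ is closed.

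\subsection{The one-step estimate}
\begin{lemma}\label{Four}
Let $P\subset P'$ and $F\subset F'$ be closed subspaces with $c(P',F')\leq\kappa<1$. Set
$$
\Delta=\Pi_{P'+F'}-\Pi_{P+F'},\qquad\Delta'=\Pi_{P'+F}-\Pi_{P+F},\qquad\nabla=\Pi_{P'+F'}-\Pi_{P'+F}.
$$
Then, for every $x\in H$,
$$
\|(\Delta'-\Delta)x\|^2\leq\frac{\kappa^2}{1-\kappa}\big(\|\Delta x\|^2+\|\nabla x\|^2\big).
$$
\end{lemma}

\begin{proof}
Put $N=P+F$, $U=(P'+F)\ominus N$, $V=(P+F')\ominus N$ and $W=(P'+F')\ominus N=U+V$. We first show that $c(U,V)\leq\kappa$. By \eqref{Angle}, the reflection $R(p+f)=p-f$, where $p\in P'$ and $f\in F'$, is well defined on $P'+F'$, and $\|R\|^2\leq\frac{1+\kappa}{1-\kappa}$. Take unit vectors $u\in U$ and $v\in V$. Write $u=p+f_0$ and $v=p_0+f$, with $p\in P'$, $f_0\in F$, $p_0\in P$ and $f\in F'$. Then
$$
R(u-v)=u+v-2(p_0+f_0).
$$
Since $u+v\perp N$, it follows that
$$
2+2\langle u,v\rangle\leq\|R(u-v)\|^2\leq\frac{1+\kappa}{1-\kappa}\big(2-2\langle u,v\rangle\big).
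$$
This is equivalent to $\langle u,v\rangle\leq\kappa$.

Now let $J(u,v)=u+v$, viewed as a map from the external orthogonal sum $U\oplus V$ onto $W$. By \eqref{Angle}, $J$ is invertible and $J^*J$ has its spectrum in $[1-\kappa,1+\kappa]$. The same is therefore true of $JJ^*=(\Pi_U+\Pi_V)|_W$. Hence $D=\Pi_W-\Pi_U-\Pi_V$ satisfies $D=\Pi_WD\Pi_W$ and $\|D\|\leq\kappa$. Finally, $\Delta=\Pi_W-\Pi_V$, $\Delta'=\Pi_U$ and $\nabla=\Pi_W-\Pi_U$ are orthogonal projections, and so
$$
\|(\Delta'-\Delta)x\|=\|Dx\|\leq\kappa\|\Pi_Wx\|,
$$
$$
\|\Delta x\|^2+\|\nabla x\|^2=\|\Pi_Wx\|^2+\langle Dx,x\rangle\geq(1-\kappa)\|\Pi_Wx\|^2.
$$
The lemma follows.
\end{proof}

For the rest of the section, fix closed subspaces
$$
\{0\}=P_0\subset P_1\subset\dots\subset P_n=H,\qquad F_0\supset F_1\supset\dots\supset F_n=\{0\},
$$
and let $P_k=H$ and $F_k=\{0\}$ for $k>n$. Write $E_k=\Pi_{P_k}$, let $\Pi(a,b)$ be the projection onto the closure of $P_a+F_b$, and set
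$$
\kappa_l=\sup_{a\geq0}c(P_a,F_{a+l}),\qquad l\geq0.
$$
The sequence $\kappa_l$ is nonincreasing and vanishes for $l\geq n$. For $m,j\geq1$ and $l\geq0$, define the \emph{local differences}
$$
\Delta_j^{m,l}=\Pi\big(jm,(j+l)m\big)-\Pi\big((j-1)m,(j+l)m\big).
$$
This is an orthogonal projection which annihilates $P_{(j-1)m}$ and $F_{(j+l)m}$. It vanishes when $(j-1)m\geq n$.

\begin{lemma}\label{Step}
If $\kappa_{lm}\leq\frac12$, then for every $x\in H$,
$$
\sum_j\|(\Delta_j^{m,l+1}-\Delta_j^{m,l})x\|^2\leq4\kappa_{lm}^2\sum_j\|\Delta_j^{m,l}x\|^2.
$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{Four} with $P=P_{(j-1)m}$, $P'=P_{jm}$, $F=F_{(j+l+1)m}$ and $F'=F_{(j+l)m}$. Then $\Delta=\Delta_j^{m,l}$ and $\Delta'=\Delta_j^{m,l+1}$. Denote the third projection by $\nabla_j$. We have
$$
\Delta_j^{m,l}-\nabla_j=\Pi\big(jm,(j+l+1)m\big)-\Pi\big((j-1)m,(j+l)m\big).
$$
The sum over $j$ telescopes to the nonnegative operator $\Id-\Pi(0,(l+1)m)$. Thus $\sum_j\|\nabla_jx\|^2\leq\sum_j\|\Delta_j^{m,l}x\|^2$. It remains to sum the inequalities given by Lemma \ref{Four}.
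\end{proof}

\subsection{Doubling the scale}
Write $\Delta_j^m=\Delta_j^{m,1}$ and set
$$
|x|_m=\Big(\sum_j\|\Delta_j^mx\|^2\Big)^{1/2},\qquad T_mx=\sum_jE_{jm}\Delta_j^mx.
$$

\begin{proposition}\label{Prop}
Let $\theta=\sum_{k\geq0}\kappa_{2^km}$ and $x\in H$.
\vskip0.1cm
(i) If $\kappa_m\leq\frac1{12}$, then $e^{-12\theta}|x|_m\leq\|x\|\leq e^{6\theta}|x|_m$.
\vskip0.1cm
(ii) If $\theta\leq\frac1{12}$, then $\|T_mx-x\|\leq16\,\theta\|x\|$.
\end{proposition}

\begin{proof}
Let $\kappa=\kappa_m\leq\frac1{12}$. Put $\tilde\Delta_j=\Delta_j^{m,2}$ for even $j$ and $\tilde\Delta_j=\Delta_j^{m,3}$ for odd $j$. By the definitions,
$$
\Delta_i^{2m}=\tilde\Delta_{2i-1}+\tilde\Delta_{2i},
$$
and the two projections on the right have orthogonal ranges. So $|x|_{2m}^2=\sum_j\|\tilde\Delta_jx\|^2$. Lemma \ref{Step}, applied with $l=1$ and then with $l=2$, gives
\begin{equation}\label{Tilde}
\Big(\sum_j\|(\tilde\Delta_j-\Delta_j^m)x\|^2\Big)^{1/2}\leq\big(2\kappa+2\kappa(1+2\kappa)\big)|x|_m\leq6\kappa|x|_m.
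\end{equation}
Consequently,
\begin{equation}\label{Double}
(1-6\kappa_m)|x|_m\leq|x|_{2m}\leq(1+6\kappa_m)|x|_m.
\end{equation}
For $m'\geq n$ we have $\Delta_1^{m'}=\Id$, so that $|x|_{m'}=\|x\|$ and $T_{m'}=\Id$. Iterating \eqref{Double}, and using $1-y\geq e^{-2y}$ on $[0,\frac12]$, we obtain (i).

To prove (ii), write
\begin{equation}\label{TDiff}
T_{2m}x-T_mx=\sum_jE_{jm}(\tilde\Delta_j-\Delta_j^m)x+\sum_i\big(E_{2im}-E_{(2i-1)m}\big)\tilde\Delta_{2i-1}x.
\end{equation}
The $j$-th term of the first sum lies in $P_{jm}\ominus P_{(j-1)m}$. These terms are orthogonal, so by \eqref{Tilde} their sum has norm at most $6\kappa|x|_m$.

The terms of the second sum are orthogonal as well. The vector $y=\tilde\Delta_{2i-1}x$ can be written as $p+f$ with $p\in P_{(2i-1)m}$ and $f\in F_{(2i+2)m}$, and it is orthogonal to $F_{(2i+2)m}$. Hence $\|f\|^2=-\langle p,f\rangle$. This gives $\|f\|\leq\kappa\|p\|\leq\kappa(\|y\|+\|f\|)$, and so $\|f\|\leq2\kappa\|y\|$. Since $E_{2im}-E_{(2i-1)m}$ annihilates $p$, the second sum in \eqref{TDiff} has norm at most $2\kappa|x|_{2m}$.

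The same estimates hold at every scale $2^km$. When $\theta\leq\frac1{12}$, iteration of \eqref{Double} gives $\|x\|\geq(1-6\theta)|x|_{2^km}\geq\frac12|x|_{2^km}$ for all $k\geq0$. Therefore
$$
\|T_{2^{k+1}m}x-T_{2^km}x\|\leq16\,\kappa_{2^km}\|x\|,
$$
and (ii) follows by summing over $k$.
\end{proof}

For the regular blocks we need the following consequence. Variance bounds of this type are familiar (see \cite{Utev,BU}), and we include a proof to have the constants in the required form.

\begin{lemma}\label{TwoSided}
Suppose that $H$ is spanned by $X_1,\dots,X_n$, and that $P_a$ and $F_a$ are spanned by $\{X_j:j\leq a\}$ and $\{X_j:j>a\}$, respectively. If $\kappa_0\leq\frac1{12}$ and $\theta=\sum_{k\geq0}\kappa_{2^k}$, then
$$
\tfrac12e^{-24\theta}\sum_j\|X_j\|^2\leq\Big\|\sum_jX_j\Big\|^2\leq2e^{12\theta}\sum_j\|X_j\|^2.
$$
\end{lemma}

\begin{proof}
Let $x=\sum_jX_j$. Since $\Pi(j,j)=\Id$, the number $\|\Delta_j^{1,0}x\|$ is the distance from $X_j$ to $P_{j-1}+F_j$. By two applications of the last inequality in \eqref{Angle}, it lies between $(1-\kappa_0^2)\|X_j\|$ and $\|X_j\|$. By Lemma \ref{Step} with $m=1$ and $l=0$, the number $|x|_1$ lies between $\frac56$ and $\frac76$ times $(\sum_j\|\Delta_j^{1,0}x\|^2)^{1/2}$. Now apply Proposition \ref{Prop} (i) with $m=1$.
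\end{proof}

\section{Regular blocks}
We work in one row at a time and drop $n$ from the notation $\xi_{j,n}$, $S_n(I)$, $X_{j,n}$ and so on.

\subsubsection*{\textbf{The blocks}}
Assume that $\|\xi_j\|\leq1$, fix $L\geq1$, and let $n$ be so large that $\sig_n\geq La_1$. Having chosen $I_1,\dots,I_{j-1}$, let $I_j$ be the shortest interval which starts at the first unused index and satisfies $\|S(I_j)\|\geq La_j$. After $u\geq1$ steps no such interval exists. Let $I_u^0$ be the last interval chosen and let $R$ be the set of unused indices. Redefine $I_u=I_u^0\cup R$, and put $X_j=S(I_j)$.

By the triangle inequality, $|I_j|\geq La_j$. By minimality, each initial segment $J$ of $I_j$ satisfies
$$
\|S(J)\|\leq La_j+1+La_{j+1}\leq(B+2)La_j,
$$
where the term $La_{j+1}$ is needed only for $j=u$. So \eqref{Reg1} holds, except possibly for the lower bound on $\|X_u\|$. It remains to check that bound and \eqref{Reg2}.

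\subsection{Proof of Theorem \ref{Rho} (i)}
Choose an integer $m$ with $r(m)\leq\frac1{30}$ and take $L=1000m$. Suppose that $Y$ is a linear combination of $\{\xi_i:i\leq a\}$ and $Z$ is a linear combination of $\{\xi_i:i>a+m\}$. Then, by \eqref{Angle},
\begin{equation}\label{Gap}
\|Y+Z\|\geq\tfrac12\max(\|Y\|,\|Z\|).
\end{equation}
Discarding the first $m$ indices of $R$ (all of them if $|R|\leq m$), we get $\|X_u\|\geq\frac12La_u-m$. Hence $\|X_j\|\geq\frac14La_j$ for all $j\leq u$, and \eqref{Reg1} is proved.

\vskip0.1cm
\emph{Step 1: adjacent groups of blocks.} Let $Y=\sum_{j\leq k}c_jX_j$ and $Z=\sum_{j>k}c_jX_j$, with real coefficients $c_j$. We claim that
\begin{equation}\label{Adj}
|\bbE[YZ]|\leq\tfrac1{12}\|Y\|\|Z\|.
\end{equation}
Let $G$ and $G'$ be the sums of the first $m$ and of the last $m$ summands of $X_k$. Applying \eqref{Gap} to $Y-c_kG=\sum_{j<k}c_jX_j+c_k(X_k-G)$, we find that
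$$
\|Y\|\geq\tfrac12|c_k|\,\|X_k-G\|-|c_k|m\geq100m|c_k|.
$$
Thus $\|c_kG'\|\leq\|Y\|/100$. There are $m$ indices between the summands of $Y-c_kG'$ and those of $Z$, so
$$
|\bbE[YZ]|\leq r(m)\|Y-c_kG'\|\|Z\|+\|c_kG'\|\|Z\|\leq\Big(\frac{1.01}{30}+\frac1{100}\Big)\|Y\|\|Z\|.
$$
This proves \eqref{Adj}.

\vskip0.1cm
\emph{Step 2: ranges with $A_t\leq2A_s$.} We apply Lemma \ref{TwoSided} to the $N=t-s+1$ vectors $X_s,\dots,X_t$. By \eqref{Adj}, $\kappa_0\leq\frac1{12}$. Each of these blocks has at least $a_s$ elements, so $\kappa_l\leq r(la_s)$ for $l\geq1$. Since $r$ is nonincreasing and $\sqrt Na_s\leq A_t$,
$$
\theta\leq\sum_{k\geq0:\,2^k<N}r(2^ka_s)\leq1+\frac1{\ln2}\int_{a_s}^{Na_s}\frac{r(x)}x\,dx
\leq1+\frac2{\ln2}\int_{a_s}^{\sqrt Na_s}\frac{r(x)}x\,dx\leq1+3\int_{a_s}^{2A_s}\frac{r(x)}x\,dx.
$$
By \eqref{Suff}, the right hand side is bounded uniformly in $s$. Hence \eqref{Reg2} holds for such ranges.

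\vskip0.1cm
\emph{Step 3: ranges with $A_t>2A_s$.} Split $[s,t]$ into the intervals
$$
J_i=\{j\in[s,t]:\,2^{-i-1}A_t<A_j\leq2^{-i}A_t\},\qquad i\geq0.
$$
Step 2 applies to each nonempty $J_i$, and it gives $\|\sum_{j\in J_i}X_j\|\leq C2^{-i}A_t$. Therefore $\|\sum_{j=s}^tX_j\|\leq2CA_t$.

Since $s\notin J_0$, we have $J_0=(s',t]$ with $A_{s'}\leq A_t/2$, and so $\sum_{j\in J_0}a_j^2\geq\frac34A_t^2$. By \eqref{Adj}, \eqref{Angle} and Step 2,
$$
\Big\|\sum_{j=s}^tX_j\Big\|\geq\frac12\Big\|\sum_{j\in J_0}X_j\Big\|\geq cA_t.
$$
By \eqref{Reg1} we also have $\sum_{j=s}^t\var(X_j)\asymp A_t^2$, so \eqref{Reg2} follows. All the constants depend only on $r$ and $(a_j)$.\qed

\subsection{Proof of Theorem \ref{Rho} (ii)}
We will use the theorem of Kolmogorov and Rozanov \cite{KR}: for two jointly Gaussian families, the maximal correlation of the $\sig$-algebras they generate equals the maximal correlation of their linear spans.

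\begin{lemma}\label{Gauss}
For every rate $r$ there are a Gaussian sequence in $\cR(r)$ and a nondecreasing function $h\geq\frac12$ such that $\var(S(I))\asymp|I|h(|I|)$ for all nonempty intervals $I$, with absolute constants, and
\begin{equation}\label{hGrowth}
\ln\frac{h(y)}{h(x)}\geq\frac1{32}\Big(\int_x^y\frac{r(t)}t\,dt-1\Big),\qquad1\leq x\leq y.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_0=c_0=\frac12$, and for $k\geq1$ put
$$
h_k=\big(1+\tfrac1{16}r(2^k)\big)h_{k-1},\qquad c_k=h_k-h_{k-1}.
$$
Define $h(x)=h_k$ for $2^k\leq x<2^{k+1}$. Then \eqref{hGrowth} follows from $\ln(1+y)\geq y/2$ on $[0,1]$ and from $r(2^k)\geq\int_{2^k}^{2^{k+1}}r(t)\,dt/t$. The numbers $w_k=(2^{-k}h_k)^{1/2}$ satisfy $w_{k+1}\leq\frac34w_k$.

Let $\cD_k$ be the partition of the positive integers into consecutive intervals of length $2^k$. Take independent standard normal variables $g_J$, $J\in\bigcup_k\cD_k$, and set
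$$
\xi_j=\sum_{k\geq0}(2^{-k}c_k)^{1/2}\sum_{J\in\cD_k}g_J\,\bbI(j\in J).
$$
Then $\var(\xi_j)\leq\frac12+\frac1{16}\sum_{k\geq1}w_k^2\leq1$. For a finitely supported sequence $f$, write $f(J)=\sum_{j\in J}f_j$. We have
$$
Q(f):=\var\Big(\sum_jf_j\xi_j\Big)=\sum_k2^{-k}c_k\sum_{J\in\cD_k}f(J)^2.
$$
Suppose that $J_i\in\cD_{k_i}$ are disjoint. Keep in the last sum only those $J$ which lie in some $J_i$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{Disj}
Q(f)\geq\sum_i\sum_{k\leq k_i}c_k2^{-k_i}f(J_i)^2=\sum_iw_{k_i}^2f(J_i)^2.
\end{equation}

Let $2^p\leq|I|<2^{p+1}$. Then $I$ contains an element of $\cD_{\max(p-1,0)}$, so \eqref{Disj} yields $\var(S(I))\geq c|I|h_p$. In the other direction, $\sum_{J\in\cD_k}|J\cap I|^2\leq|I|\min(2^k,|I|)$, and so
$$
\var(S(I))\leq|I|h_p+|I|^2\sum_{k>p}w_k^2\leq C|I|h_p.
$$
In particular, $\sig_n\to\infty$.

It remains to bound the mixing coefficients. Fix $a\geq1$ and let $K_k$ be the element of $\cD_k$ which contains $a$. The intervals $K_0$ and $K_i\setminus K_{i-1}\in\cD_{i-1}$, $i\geq1$, are disjoint. Put $y_0=w_0|f(K_0)|$ and $y_i=w_{i-1}|f(K_i\setminus K_{i-1})|$. Then $\sum_iy_i^2\leq Q(f)$ by \eqref{Disj}, and $w_k|f(K_k)|\leq\sum_{i\leq k}(\frac34)^{k-i}y_i$. By Young's convolution inequality,
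\begin{equation}\label{Hardy}
\sum_kw_k^2f(K_k)^2\leq16\,Q(f).
\end{equation}
Now let $f$ be supported in $[1,a]$ and let $f'$ be finitely supported in $[a+l,\infty)$. An element of $\cD_k$ which meets both supports must be $K_k$, and then $2^k>l$. For such $k$ we have $2^{-k}c_k\leq\frac1{16}r(l)w_k^2$. Hence, by \eqref{Hardy},
$$
\Big|\cov\Big(\sum_jf_j\xi_j,\sum_jf_j'\xi_j\Big)\Big|\leq\frac{r(l)}{16}\sum_kw_k^2|f(K_k)f'(K_k)|\leq r(l)\sqrt{Q(f)Q(f')}.
$$
Thus $\rho(l)\leq r(l)$.
\end{proof}

Suppose that this sequence has regular blocks of sizes $(a_j)$. Since $\sig_n\to\infty$, \eqref{Reg1} forces $u_n\to\infty$. Given $j$, take a row with $u_n\geq j$. Let $\ell_i$ be the length of its $i$-th block, and set $\ell=\max_{i\leq j}\ell_i$ and $N=\ell_1+\dots+\ell_j$. The constants below do not depend on $j$.

By \eqref{Reg1}, $\ell_ih(\ell_i)\asymp a_i^2$. Since $h$ and $(a_i)$ are nondecreasing, $\ell h(\ell)\asymp a_j^2$, and in particular $\ell\leq Ca_j^2$. By \eqref{Reg2},
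$$
Nh(N)\asymp A_j^2\asymp\sum_{i\leq j}\ell_ih(\ell_i)\leq Nh(\ell).
$$
Therefore $h(N)\asymp h(\ell)$. It follows that $N/\ell\asymp A_j^2/a_j^2$ and, by \eqref{hGrowth}, that $\int_\ell^Nr(t)\,dt/t\leq C$.

On the logarithmic scale, and up to additive constants, the interval $[a_j^2,A_j^2]$ thus has the same length as $[\ell,N]$ and does not start to the left of it. Since $r$ is nonincreasing and at most $1$,
$$
2\int_{a_j}^{A_j}\frac{r(t^2)}t\,dt=\int_{a_j^2}^{A_j^2}\frac{r(t)}t\,dt\leq C'+\int_\ell^N\frac{r(t)}t\,dt\leq C'+C.
$$
This is \eqref{Nec}.\qed

\subsection{Proof of Corollary \ref{Table}}
For $a_j=1$, both \eqref{Suff} and \eqref{Nec} say that $\int_1^\infty r(t)\,dt/t<\infty$. For $a_j=e^{cj}$, the ratio $A_j/a_j$ is bounded, so \eqref{Suff} always holds.

In the other four cases, comparison with an integral shows that $A_j^2/a_j^2$ is of order $j$, $j/(\ln j)^{s-1}$, $j^{1-\beta}$ and $\ln_dj$, respectively. Write the claimed condition as $r(t)=O(1/\lambda(t))$. In each case, for large $j$ and $t$,
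$$
\ln(A_j/a_j)\asymp\lambda(a_j),\qquad\ln A_j\asymp\ln a_j,\qquad\lambda(t^2)\asymp\lambda(t).
$$
If $r=O(1/\lambda)$, then the integral in \eqref{Suff} is at most $r(a_j)\ln(A_j/a_j)=O(1)$. Conversely, \eqref{Nec} implies that $r(A_j^2)\ln(A_j/a_j)=O(1)$, that is, $r(A_j^2)=O(1/\lambda(A_j^2))$. Since $r$ is monotone and $A_{j+1}/A_j$ is bounded, we get $r=O(1/\lambda)$.\qed

\subsection{$\al$-mixing arrays: proof of Theorem \ref{Alpha}}
Assume \eqref{AlCond}. Davydov's inequality (see \cite[Appendix III]{HH}) states that
$$
|\cov(\xi_i,\xi_j)|\leq8\,\al(j-i)^{1-2/q}\|\xi_i\|_{L^q}\|\xi_j\|_{L^q},\qquad i<j.
$$
Hence, whenever $I$ lies to the left of $J$,
$$
|\cov(S(I),S(J))|\leq D:=8\sum_kk\,r(k)^{1-2/q}.
$$
Take the blocks above with $L^2=8D+1$. Then $\var(X_j)\geq L^2a_j^2-2D\geq\frac12L^2a_j^2\geq4D$ for all $j\leq u$, including $j=u$. Moreover,
$$
\Big|\var\Big(\sum_{j=s}^tX_j\Big)-\sum_{j=s}^t\var(X_j)\Big|\leq2\sum_{j=s}^{t-1}\Big|\cov\Big(X_j,\sum_{i=j+1}^tX_i\Big)\Big|\leq2D(t-s)\leq\frac12\sum_{j=s}^t\var(X_j).
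$$
So the blocks are regular.

For the converse, note that regular blocks of any sizes force
\begin{equation}\label{NoSpike}
\max_{k\leq n}\|S_n([1,k])\|=O(\sig_n).
\end{equation}
Indeed, $[1,k]$ consists of complete blocks and an initial segment of one more. By \eqref{Reg1} and \eqref{Reg2}, each of the two parts has variance $O(\sum_{j\leq u}\var(X_j))=O(\sig_n^2)$.

Suppose that \eqref{AlCond} fails, and put $p_k=r(2^{k+2})>0$. Let $U$ be uniform on $[0,1]$, and let $\tau_0,\tau_1,\dots$ be independent symmetric signs which are independent of $U$. For $K\geq0$, define a string $(\eta_i)_{|i|<2^{K+1}}$ by $\eta_0=0$ and
$$
\eta_i=-\eta_{-i}=\tau_kp_k^{-1/q}\,\bbI(U\leq p_k),\qquad2^k\leq i<2^{k+1},\quad0\leq k\leq K.
$$
These variables are centered, $\|\eta_i\|_{L^q}\leq1$, and their sum is $0$. On the other hand, by Cauchy condensation,
$$
v_K:=\var\Big(\sum_{i<0}\eta_i\Big)=\sum_{k\leq K}4^kp_k^{1-2/q}\longrightarrow\infty.
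$$

For any $a$ and $l\geq1$, one of the families $\{\eta_i:i\leq a\}$ and $\{\eta_i:i\geq a+l\}$ involves only indices with $|i|\geq l/2$. That family vanishes outside the event $\{U\leq r(l)\}$. So for each event it generates, either the event or its complement has probability at most $r(l)$. Hence $\al(l)\leq r(l)$ for the string.

Append $\lceil\sqrt{v_K}\rceil$ new independent symmetric signs to the string. Conditioning on them shows that the bound on $\al(l)$ is preserved. For large $n$, let the $n$-th row be this extended string, for the largest $K=K_n$ for which it fits, followed by zeros. Let the finitely many remaining rows be zero. Then $\sig_n^2=\lceil\sqrt{v_{K_n}}\rceil\to\infty$ and $\sig_n^2=o(v_{K_n})$, so \eqref{NoSpike} fails.\qed

\section{Proofs of the martingale approximation theorems}

\subsection{Proof of Theorem \ref{Mart}}
If $\theta_n(m)>\frac1{12}$, then $\Lambda_{k,n}=0$ will do. Assume that $\theta_n(m)\leq\frac1{12}$, and write $\gamma=\max_j\|\xi_j\|$.

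We use Section \ref{Hilbert}, taking for $P_k$ and $F_k$ the spaces of centered variables in $L^2(\cF_{k,n})$ and $L^2(\cG_{k+1,n})$. Then $E_k=\bbE[\,\cdot\,|\cF_{k,n}]$ and $\kappa_l\leq\rho(l)$ for $l\geq1$, while $\kappa_l=0$ for $l\geq n$. By Proposition \ref{Prop} (ii),
\begin{equation}\label{TS}
\|S(I)-T_mS(I)\|\leq16\,\theta_n(m)\|S(I)\|.
\end{equation}

Let $B_j=((j-1)m,jm]\cap[1,n]$ and $B_j^+=B_j\cup B_{j+1}$. If $i\notin B_j^+$, then $\xi_i$ lies in $P_{(j-1)m}$ or in $F_{(j+1)m}$, so $\Delta_j^m\xi_i=0$. For $k\in B_j$, define
$$
\Lambda_{k,n}=(E_k-E_{k-1})\Delta_j^m.
$$
Every $i\in B_j^+$ satisfies $|i-k|<2m$, and therefore $d_k=(E_k-E_{k-1})\Delta_j^mS(B_j^+)$. These are martingale differences. Since $E_{(j-1)m}\Delta_j^m=0$, we have $M(B_j)=E_{jm}\Delta_j^mS(B_j^+)$. Now write
$$
M(I)-T_mS(I)=\sum_j\Big(M(I\cap B_j)-E_{jm}\Delta_j^mS(I\cap B_j^+)\Big).
$$
The $j$-th term lies in $P_{jm}\ominus P_{(j-1)m}$, and its norm is at most $\|S(B_j^+)\|+\|S(I\cap B_j^+)\|\leq4m\gamma$. It vanishes if $B_j^+\subset I$ or if $B_j^+\cap I=\emptyset$. In every other case $B_j^+$ contains an endpoint of $I$, which happens for at most four values of $j$. By orthogonality, $\|M(I)-T_mS(I)\|\leq8m\gamma$. Together with \eqref{TS}, this proves the theorem.\qed

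\vskip0.2cm
Under \eqref{Ibr} we have $\sup_n\theta_n(m)\to0$ as $m\to\infty$, so Theorem \ref{Intro2} follows.

\subsection{Proof of Corollary \ref{Clock}}
Let $\cA_{j,n}$ be generated by the vector $\xi_{j,n}$, and apply Theorem \ref{Mart} to each coordinate. This gives $\bbR^d$-valued martingale differences $d_k$. Set $\Sigma_k=\cov(d_k)$. For a unit vector $v$, put $x=\|v\cdot S(I)\|$ and $y=\|v\cdot M(I)\|$, so that $y^2=\sum_{k\in I}v\cdot\Sigma_kv$.

By linearity, $v\cdot d_k$ are the differences which the theorem assigns to the variables $v\cdot\xi_j$. Hence $|y-x|\leq\delta x+8m$, where $\delta=16\sup_n\theta_n(m)$. Choose $m$ so that $2\delta+2\delta^2\leq\ve/2$. Then
$$
|y^2-x^2|\leq(2\delta+2\delta^2)x^2+16mx+128m^2\leq\ve x^2+128m^2(1+1/\ve),
$$
which is the required estimate.\qed

\subsection{Proof of Theorem \ref{Thresholds}}
Suppose that $\|\xi_j\|\leq1$ and that \eqref{Approx} holds with some $\ve<1$. Taking $I=\{k\}$ gives $\|d_k\|\leq2+C$. By orthogonality of the $d_k$, it follows that
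\begin{equation}\label{Sqrt}
\|S(I)\|\leq\frac{\|M(I)\|+C}{1-\ve}\leq C'\sqrt{|I|}.
\end{equation}

\emph{Part (i).} The first assertion is Theorem \ref{Intro2}. If $\sum_kr(k)/k=\infty$, then the sequence in Lemma \ref{Gauss} has $\sig_n^2/n\asymp h(n)\to\infty$, which rules out \eqref{Sqrt}. (Stationary examples with such growth of the variance are known; see \cite{IR,Br1987}.)

\vskip0.1cm
\emph{Part (ii), convergent case.} Here $\sum_kr(k)/k<\infty$, so \eqref{Sqrt} holds by part (i). Take $d_k=(E_k-E_{k-1})S_n$. Then $M((a,b])-S((a,b])=Z_b-Z_a$, where $Z_a=E_aS((a,n])$. Cutting $(a,n]$ at the points $a+2^k$, we get
$$
\|Z_a\|\leq C'\sum_{k\geq0}r(2^k)2^{k/2}<\infty,
$$
uniformly in $a$ and $n$. This is \eqref{Approx} with $\ve=0$.

\vskip0.1cm
\emph{Part (ii), divergent case.} Define $\beta_k\geq0$ by $\beta_k^2=r(2^{k+1})^2-r(2^{k+2})^2$, and set $b_i=2^{-k/2}\beta_k$ for $2^k\leq i<2^{k+1}$. Then
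\begin{equation}\label{bTail}
\sum_{i\geq l}b_i^2\leq r(l)^2,\qquad l\geq1.
\end{equation}
Since $r(2^{k+1})\leq\sum_{i\geq k}\beta_i$, we also have
$$
\infty=\sum_k2^{k/2}r(2^{k+1})\leq4\sum_i2^{i/2}\beta_i=4\sum_ib_i.
$$

By a \emph{cell of length $N$} we mean a string
$$
\tfrac12\big(g_0,\ g_1+b_1g_0,\ \dots,\ g_{N-1}+b_{N-1}g_0\big),
$$
where the $g_i$ are independent standard normal variables. Its entries have norm at most $1$. For $a\geq0$ and $l\geq1$, consider $Z=\sum_{i\geq a+l}f_i(g_i+b_ig_0)$. Its projection onto the span of $g_0,\dots,g_a$ is $(\sum_if_ib_i)g_0$. By \eqref{bTail}, the norm of this projection is at most $r(l)(\sum_if_i^2)^{1/2}\leq r(l)\|Z\|$.

Let $(\xi_j)$ be a concatenation of independent cells which contains, for every $N$, arbitrarily long runs of consecutive cells of length $N$. At most one cell meets both sides of a given gap. So the bound just obtained, together with \cite{KR}, gives $\rho(l)\leq r(l)$. Since $b_i\geq0$, we have $\sig_n^2\geq n/4$. Hence the sequence belongs to $\cR(r)$.

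Suppose that one array of martingale differences satisfies \eqref{Approx} for all $\ve>0$, with constants $C_\ve$. As above, $C_*=\sup_{k,n}\|d_{k,n}\|<\infty$. Let $I$ be a run of $K$ cells of length $N$, in a row long enough to contain it. Let $G$ be the sum of the variables $g_0$ of these cells. Then $\|G\|=\sqrt K$ and $\|S(I)\|\leq N\sqrt K$.

If a cell starts at position $k$, then its variable $g_0$ is $\cF_{k,n}$-measurable and independent of $\cF_{k-1,n}$. It is therefore orthogonal to $d_i$ for every $i\neq k$. Thus
$$
\bbE[M(I)G]\leq C_*K,\qquad\text{whereas}\qquad\bbE[S(I)G]=\frac K2\Big(1+\sum_{i=1}^{N-1}b_i\Big).
$$
By the Cauchy--Schwarz inequality and \eqref{Approx} with $\ve=1/N$,
$$
\frac K2\Big(1+\sum_{i=1}^{N-1}b_i\Big)-C_*K\leq\sqrt K\big(\sqrt K+C_{1/N}\big).
$$
Dividing by $K$ and letting $K\to\infty$, we obtain $\sum_{i<N}b_i\leq2C_*+1$ for every $N$. This contradicts $\sum_ib_i=\infty$.\qed

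\end{document}
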